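# The Polar of the Mixing Set with Geometric Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull $P$, and its polar $\Omega$, of the mixing set $S=\{(x,y)\in\mathbb R_+\times\mathbb Z^m : x+\beta^i y_i\ge b_i,\ i=1,\dots,m\}$, where $\beta>1$ is a fixed rational number. For integer $\beta$ the capacities are divisible, and optimization over $S$ is known to be polynomial. Our main result is that for every *noninteger* $\beta$, such as $3/2$, each subset-sum polytope is a linear image of a face of $P$, with $m$ and $b$ computable in polynomial time. For such $\beta$, therefore, optimization over $S$ is NP-hard and membership in $\Omega$ is coNP-hard, although the constraint matrix depends only on $m$. Moreover, for infinitely many $m$ there is a right-hand side for which every linear extended formulation of $P$ or of $\Omega$ has at least $2^{m^{0.29}}$ inequalities. We deduce complexity dichotomies for multiplicatively closed sets of rational capacities and for increasing sequences of rational capacities with periodic ratios.

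**Keywords:** mixed-integer programming, mixing set, polar, extended formulation, Diophantine approximation

## 1 Introduction

Many cutting planes for mixed-integer programs are derived from small relaxations with one continuous variable, see Marchand and Wolsey [11]. A prominent relaxation of this kind is the *mixing set*

$$\{(x,y)\in\mathbb R_+\times\mathbb Z^n : x+B_iy_i\ge b_i,\ i=1,\dots,n\},\tag{1}$$

with rational right-hand sides $b_i$ and positive rational *capacities* $B_i$. Günlük and Pochet [8] described its convex hull $P$ for equal capacities.

Zhao and de Farias [16] approached unequal capacities through the polar. With $\tau_i=\lceil b_i/B_i\rceil$, each nontrivial valid inequality for $P$ is a positive multiple of an inequality

$$x+\alpha\ge\sum_i\delta_i(\tau_i-y_i)\tag{2}$$

with $(\alpha,\delta)\ge0$ [16, Proposition 1]. The *polar* $\Omega$ consists of the pairs $(\alpha,\delta)$ for which (2) is valid. All of them satisfy the inequality $\sum_i\delta_i/B_i\le1$, called *basic* in [16].

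When the capacities are divisible, that is, $B_1|\cdots|B_n$, optimization over (1) is polynomial [17, 3], and $P$ has an extended formulation with $O(n^2)$ inequalities [2]. It was suggested in [16] that optimization remains polynomial without divisibility, but Eisenbrand and Rothvoß [6] proved it NP-hard. Deppert, Jansen, and Klein [4] obtained the same contrast for the feasibility problem in which the rows also have upper bounds.

These hardness proofs build the capacities from an instance of a Diophantine approximation problem. They therefore say nothing about any particular list of capacities. On the other hand, a single nondivisible step is harmless. By Corollary 1 of [16], the polar of two rows whose capacities have ratio $p/q$ is described by nonnegativity, *basic*, and $p+q$ further inequalities. Integer steps can be repeated any number of times without loss of tractability. *Is the same true of a fixed fractional step, such as $3/2$, or the step $5/3$ of Example 2 in [16]?*

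To answer this question we fix a rational $\beta>1$ and consider

$$S=\{(x,y)\in\mathbb R_+\times\mathbb Z^m : x+\beta^iy_i\ge b_i,\ i\in M\},\qquad M=\{1,\dots,m\}.$$

The answer is negative for every noninteger $\beta$. By choosing only $m$ and $b$, we obtain any subset-sum polytope as a linear image of a face of $P=\operatorname{conv}(S)$. This gives NP-hardness and, for suitable instances, an unconditional lower bound of $2^{m^{0.29}}$ on the size of extended formulations of $P$ and $\Omega$. We know of no earlier hardness result for mixing sets whose capacities are the successive powers of a fixed number.

The difficulty is that the subset-sum weights must be produced from powers of $\beta=p/q$. For this we need polynomially many numbers $q^a/p^k$, with a common value of $a-k$, that are not too close to fractions with small denominators. This is a condition on the base-$p$ digits of $q^a$, and what is known about an individual power is far too weak: Stewart's theorem [15] guarantees only about $\log a/\log\log a$ nonzero digits. We instead cover the bad exponent pairs by disjoint homothetic triangles and show that such triangles leave much of the plane uncovered. The principle that a packing by homothetic triangles has a large residual set goes back to Eggleston [5], and our local rule resembles Ledrappier's three-dot rule [9]. We prove the estimate we need directly.

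In Section 2 we describe $S$ in terms of its slacks. In Section 3 we prove the arithmetic estimate. In Section 4 we construct the faces and derive the lower bounds. In Section 5 we classify two families of capacities and list open questions.

## 2 Slack Description of S

In this section we show that the slacks of any selection of rows of $S$ are constrained only by nonnegativity and by one congruence between consecutive rows. We then give Lemma 1, which turns two rows into a binary variable, and Lemma 2, which combines a sequence of conditionally valid inequalities into one valid inequality.

Throughout Sections 2–4, $\beta=p/q$ with $p>q\ge2$ coprime. Logarithms are to base 2, numbers are encoded in binary, and implied constants may depend on $\beta$.

Let $\sigma_i=x+\beta^iy_i-b_i$, and let $I\subseteq M$ be nonempty. For $j\in I$ other than the least element, let $j^-$ be its predecessor in $I$, and put

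$$g_j=\frac{p^{j^-}}{q^{j}},\qquad \nu_j=p^{\,j-j^-}y_j-q^{\,j-j^-}y_{j^-}.$$

Then

$$\sigma_j=\sigma_{j^-}+g_j\nu_j-(b_j-b_{j^-}).\tag{3}$$

Through (3), we also regard $\nu_j$ as an affine function of $\sigma$.

**Proposition 1** *The slack vectors $(\sigma_i)_{i\in I}$ of the points of $S$ form the set*

$$\Sigma=\{\sigma\in\mathbb R_+^I : (3)\text{ holds for some integers }\nu_j\}.$$

**Proof** Slack vectors clearly lie in $\Sigma$. Conversely, let $\sigma\in\Sigma$. It suffices to find $x\ge0$ with

$$x\in\sigma_i+b_i+\beta^i\mathbb Z\qquad\forall i\in I,$$

since this determines $y_i$ for $i\in I$, and the other $y_i$ can be taken large.

For the least index $i$, take $x=\sigma_i+b_i$. Suppose that $x$ satisfies the conditions for all indices up to $i=j^-$. Adding a multiple of $p^i$ to $x$ preserves them, because $p^i/\beta^l$ is an integer for $l\le i$. By (3) and $\beta^i\in g_j\mathbb Z$, we have $\sigma_j+b_j-x\in g_j\mathbb Z$. Since $p^i=q^jg_j$ and $\beta^j=p^{j-i}g_j$, we also have $g_j\mathbb Z=p^i\mathbb Z+\beta^j\mathbb Z$. Thus adding a suitable multiple of $p^i$ gives the condition for $j$. At the end, we add a multiple of $p^m$ to make $x$ nonnegative. □

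**Example 1** Let $\beta=3/2$, $I=\{1,3,4\}$, $b_1=b_3=0$, and $b_4=3/4$. Then $\nu_3=9y_3-4y_1$, $\nu_4=3y_4-2y_3$, and

$$\sigma_3=\sigma_1+\tfrac38\nu_3,\qquad \sigma_4=\sigma_3+\tfrac{27}{16}\nu_4-\tfrac34.$$

Skipping row 2 has made the first step much finer than the second. □

A fine step followed by a coarse step yields a binary choice, through an inequality of mixed-integer rounding type.

**Lemma 1** *Let $U>0$, $V\in(U/q)\mathbb Z$, and $0\le\sigma<U/q$. Let $d$ be an integer with $0<dU<V$. Suppose that the integers $\nu,z$ satisfy*

$$\sigma':=\sigma+U\nu\ge0,\qquad \sigma'':=\sigma'+Vz-dU\ge0.\tag{4}$$

*Then $\nu\ge0$ and $\nu+dz\ge d$. The latter is an equality iff $(\nu,z)$ is $(d,0)$ or $(0,1)$. Both of these pairs satisfy (4), with $\sigma''=\sigma+(V-dU)z$.*

**Proof** Since $\sigma<U$, the first inequality in (4) gives $\nu\ge0$. If $z\ge1$, then $\nu+dz\ge d$, with equality only at $(0,1)$.

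Let $z\le0$. The number $U(\nu-d)+Vz$ is a multiple of $U/q$ and is at least $-\sigma>-U/q$, so it is nonnegative. Hence $\nu-d\ge-zV/U\ge-zd$, and the last inequality is strict if $z<0$. So $\nu+dz\ge d$, with equality only at $(d,0)$. The final assertion follows by substitution. □

**Example 1 (Continued)** Here $U=3/8$, $V=27/16$, and $d=2$. On the face $\sigma_1=0$, the inequality $\nu_3+2\nu_4\ge2$ is valid. It is tight exactly at the slack vectors $(0,\frac34,0)$ and $(0,0,\frac{15}{16})$ of $\Sigma$. These are attained by $(x,y_1,y_3,y_4)=(21,-14,-6,-4)$ and $(27,-18,-8,-5)$. □

**Lemma 2** *Let $f_1,\dots,f_r$ be rational affine functions on $\mathbb R^I$ such that:*

*(a) at every $\sigma\in\Sigma$, the first nonzero number among $f_1(\sigma),\dots,f_r(\sigma)$, if there is one, is positive;*

*(b) every variable $\sigma_i$ occurs in some $f_k$, and has a positive coefficient in the first $f_k$ in which it occurs.*

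*Then one can compute, in time polynomial in $m$ and the size of the data, an affine function $f$ in which all variables have positive coefficients, such that $f\ge0$ on $\Sigma$ and the zeros of $f$ in $\Sigma$ are the common zeros of $f_1,\dots,f_r$ in $\Sigma$. If there are no such zeros, then $f\ge1$ on $\Sigma$.*

**Proof** Call $\sigma\in\Sigma$ *reduced* if $\sigma_i<\beta^i$ for all $i$ and $\min_i\sigma_i=0$. The congruences in (3) are preserved when we subtract a multiple of $\beta^i$ from $\sigma_i$, or the same number from all coordinates. Hence every $\sigma\in\Sigma$ satisfies $\sigma\ge\hat\sigma$ for some reduced $\hat\sigma$.

Let $Z$ be a common denominator of $q^{-m}$ and the $b_i$. By (3), the coordinates of a reduced point lie in $Z^{-1}\mathbb Z\cap[0,p^m]$. Multiply each $f_k$ by a positive integer so that its coefficients and constant term become integer multiples of $Z$. It then takes integer values at reduced points. Compute an integer $C$ that bounds, in absolute value, all these coefficients and all values of the $f_k$ on $[0,p^m]^I$. Put

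$$f=\sum_{k=1}^r(C+1)^{r-k}f_k.$$

If $c_1,\dots,c_r$ are integers in $[-C,C]$, not all zero, then $\sum_k(C+1)^{r-k}c_k$ has the sign of the first nonzero $c_k$. So, by (b), all variables have positive coefficients in $f$. By (a), at a reduced point either all $f_k$ vanish or $f\ge1$. Finally, $f(\sigma)\ge f(\hat\sigma)$, with equality only if $\sigma=\hat\sigma$. The assertions follow. □

## 3 Generic Quotients of Powers

In this section we find many quotients $q^a/p^k$ whose small multiples come close to every residue modulo 1. We first define the required property and show how it is used. We then cover the exponent pairs that lack it by disjoint tiles, and bound the uncovered area from below. The result needed later is Proposition 3.

Fix an integer $K$ such that $R=2^K>2pq$. Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. We call a rational number $\theta$ *generic* if

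$$\|r\theta\|\ge R^{-9}\qquad\forall r\in\{1,\dots,R\}.$$

**Lemma 3** *One can decide whether $\theta$ is generic. If it is, then for any rational $\gamma$ one can compute integers $d$ and $h$ with*

$$1\le d\le R^{10},\qquad 0\le\gamma-d\theta-h\le1/R.$$

*Both tasks take time polynomial in $K$ and the size of the data.*

**Proof** The continued fraction expansion of $\theta$ yields an $r\in\{1,\dots,R\}$ that minimizes $\mu=\|r\theta\|$. This decides genericity. By Dirichlet's theorem, $\mu\le1/R$.

Suppose that $\mu\ge R^{-9}$. If $r\theta\equiv\mu\pmod 1$, choose $\gamma'\in(0,1]$ congruent to $\gamma-1/R$. Otherwise $r\theta\equiv-\mu$, and we choose $\gamma'\in(0,1]$ congruent to $-\gamma$. Let $k=\lceil\gamma'/\mu\rceil$ and $d=kr$. Then $1\le k\le R^9$ and $0\le k\mu-\gamma'<1/R$. Modulo 1, the number $\gamma-d\theta$ equals $1/R-(k\mu-\gamma')$ in the first case and $k\mu-\gamma'$ in the second. □

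For $(u,v)\in\mathbb R^2$, let

$$\theta(u,v)=q^{\lceil u/\log q\rceil}\,p^{\lceil v/\log p\rceil},\qquad\text{so that}\qquad 2^{u+v}\le\theta(u,v)<pq\,2^{u+v}.$$

The denominator of a rational number in lowest terms is the product of three factors: one composed of primes dividing $q$, one composed of primes dividing $p$, and one coprime to $pq$. For $\rho\in\mathbb Q$, the *tile* $G_\rho$ is the set of points $(u,v)$ such that all three factors of the denominator of $\rho\,\theta(u,v)$ are at most $R$, and

$$|1-\rho|\,2^{u+v}\le R^{-9}.\tag{5}$$

For $c\in\mathbb R^2$ and $s>0$, we call the three-point set $\triangle(c,s)=\{c,\ c+(s,0),\ c+(0,s)\}$ a *triangle*.

**Lemma 4** *The tiles have the following properties.*

*(a) If $(u,v)$ lies in no tile, then $\theta(u,v)$ is generic.*

*(b) If $(u,v)\in G_\rho$, $(u',v')\in G_{\rho'}$, $|u-u'|\le K$, and $|v-v'|\le K$, then $\rho=\rho'$. In particular, the tiles are disjoint.*

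*(c) A tile that contains two points of a triangle contains the third.*

**Proof** (a) Suppose that $\theta=\theta(u,v)$ is not generic, say $|r\theta-h|<R^{-9}$ with $1\le r\le R$ and $h\in\mathbb Z$. Put $\rho=h/(r\theta)$. Then $\rho\theta$ has denominator at most $R$, and $|1-\rho|2^{u+v}\le|\theta-h/r|<R^{-9}$. So $(u,v)\in G_\rho$.

For the other parts, note that the first factor of the denominator of $\rho\,\theta(u,v)$ is a nonincreasing function of $u$ alone. The second is a nonincreasing function of $v$ alone, and the third is constant.

(b) Let $\theta=\theta(\max\{u,u'\},\max\{v,v'\})$. Both $\rho\theta$ and $\rho'\theta$ have denominator at most $R^3$. By (5), both $|1-\rho|\theta$ and $|1-\rho'|\theta$ are at most $pq\,2^{2K}R^{-9}=pqR^{-7}$. Hence

$$|\rho\theta-\rho'\theta|\le2pqR^{-7}<R^{-6}.$$

Distinct fractions with denominators at most $R^3$ differ by at least $R^{-6}$, so $\rho=\rho'$.

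(c) A nonempty tile is defined by a lower bound on $u$, a lower bound on $v$, and an upper bound on $u+v$, each of which may be strict or absent. On a triangle, the minimum of $u$, the minimum of $v$, and the maximum of $u+v$ are each attained at two of the three points. Each is therefore attained at one of the two points known to lie in the tile. □

**Proposition 2** *Let $t\ge4$ be an integer and $s=2^tK$. The number of integer pairs $(a,k)$ with $1\le a\le2s$ and $1\le k\le3s$ for which $q^a/p^k$ is generic is at least*

$$\frac{(8/3)^tK^2}{3\log p\log q}.$$

**Proof** Call a triangle *broken* if no tile contains it. Let $X=(0,2s]\times(-3s,s]$, and for $l=0,\dots,t$ let

$$E_l=\{c\in\mathbb R^2:\triangle(c,2^lK)\text{ is broken and contained in }X\}.$$

These sets are measurable, since there are countably many tiles and each is an intersection of half-planes. We write $|E|$ for the area of $E$.

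We have $G_0=\{(u,v):u+v\le-9K\}$. Let $c=(u,v)$ satisfy $0<u\le s$ and $-9K-s<u+v\le-9K$. Then $c\in G_0$ and $c+(s,0)\notin G_0$. As the tiles are disjoint, $\triangle(c,s)$ is broken. It lies in $X$ because $9K<s$. Thus

$$|E_t|\ge s^2=4^tK^2.\tag{6}$$

A triangle $\triangle(c,2s')$ has three *children* $\triangle(c+o,s')$, where $o\in\triangle(0,s')$. They lie in its convex hull, each contains a different point of the parent, and any two of them share a point. Suppose that two children are not broken. Since they share a point, they lie in the same tile. That tile contains two points of the parent, so by Lemma 4(c) the parent is not broken.

Hence a broken triangle has at least two broken children. In terms of indicator functions,

$$2\cdot\mathbf 1_{E_{l+1}}(c)\le\sum_{o\in\triangle(0,2^lK)}\mathbf 1_{E_l}(c+o).$$

Integration over $c$ gives $2|E_{l+1}|\le3|E_l|$. Together with (6), this yields $|E_0|\ge(8/3)^tK^2$.

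Let $Y$ be the set of points of $X$ that lie in no tile. By Lemma 4(b), $\triangle(c,K)$ meets $Y$ for every $c\in E_0$. So three translates of $Y$ cover $E_0$, and $|Y|\ge(8/3)^tK^2/3$.

By Lemma 4(a), $\theta(u,v)=q^a/p^k$ is generic at every point of $Y$. Each pair $(a,k)$ accounts for a rectangle of area $\log p\log q$. The definition of $X$ gives $1\le a\le2s$ and $k\le3s$. Finally, $k\ge1$ because integers are not generic. □

**Proposition 3** *Given integers $N\ge1$ and $D\ge K$, one can compute, in time polynomial in $N$ and $D$, integers $A$ and $k_1>\dots>k_N$ with the following properties:*

*(a) $k_N\ge D$, and $k_j-k_{j+1}\ge D$ for $j<N$;*

*(b) $\theta_j=q^{A+k_j}/p^{k_j}$ is generic for every $j$;*

*(c) $|A|$ and $k_1$ are $O\big(K(ND/K)^{2.41}\big)$.*

**Proof** Let $t\ge4$ be the least integer such that

$$(4/3)^tK\ge15(N+1)D\log p\log q.$$

Since $1/\log(4/3)<2.41$, we have $s=2^tK=O\big(K(ND/K)^{2.41}\big)$. Using Lemma 3, list the pairs counted in Proposition 2. The difference $a-k$ takes fewer than $5s$ values. So some value $A$ is shared by at least

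$$\frac{(4/3)^tK}{15\log p\log q}\ge(N+1)D$$

pairs. Their second coordinates are distinct positive integers. Sort these in increasing order, and let $k_N,\dots,k_1$ be the ones in positions $D,2D,\dots,ND$. □

## 4 Subset-Sum Faces of P

In this section we prove the main result, Theorem 1. We create one binary variable per item by Lemma 1. We then skip a long run of rows, so that the last row reads the accumulated slack modulo a small number. Proposition 3 lets us prescribe the contribution of each item to this reading. The complexity consequences are collected in Theorem 2 and Corollary 1.

**Theorem 1** *Fix a noninteger rational $\beta>1$. Let $w_1,\dots,w_N,T$ be nonnegative integers, and let*

$$W=1+T+\sum_jw_j,\qquad Q=\operatorname{conv}\Big\{z\in\{0,1\}^N:\sum_jw_jz_j=T\Big\}.$$

*One can compute in polynomial time an integer $m=O(N^{2.41}\log(2NW))$, a vector $b\in\mathbb Q^m$, a point $(\alpha,\delta)\in\Omega$ at which basic is tight, a linear map $\pi$, and a rational $\varepsilon>0$ such that:*

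*(a) $\pi$ maps the face of $P$ defined by (2) onto $Q$;*

*(b) $(\alpha-\varepsilon,\delta)\in\Omega$ iff $Q=\emptyset$.*

**Proof** *The rows.* Let $K$ be the least integer with $R=2^K>\max\{NW,2pq\}$. Let $L$ be the least integer with $p^L>qR^{10}$, and let $D\ge K$ be the least integer with $\beta^D\ge p^L$. Then $L<D=O(K)$ and $K=O(\log(2NW))$.

Take $A$, $k_j$, and $\theta_j$ from Proposition 3. We have $A\ge1$, because $q^A=\theta_N\beta^{k_N}\ge R^{-9}p^L>1$. Put

$$e=k_1+1,\qquad i_j=e-k_j\ \ (1\le j\le N),\qquad i_{N+1}=e,\qquad m=e+L+A.$$

Then $m$ obeys the stated bound, $i_1=1$, and $i_{j+1}-i_j\ge D\ge L+1$. We select the rows

$$I=\{1\}\ \cup\ \bigcup_{j=1}^N\{i_j+L,\dots,i_{j+1}\}\ \cup\ \{m\}.$$

In $I$, the predecessor of $i_j+L$ is $i_j$, and that of $m$ is $e$. Let

$$U_j=g_{i_j+L}=\frac{\beta^{i_j}}{q^L},\qquad V_j=g_{i_j+L+1}=\frac{\beta^{i_j+L}}{q}=\frac{p^L}{q}U_j.$$

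These definitions and $\beta^D\ge p^L$ give

$$\frac{U_j}{g_m}=\theta_j,\qquad V_j\le\frac{U_{j+1}}q\ \ (j<N),\qquad g_i=\frac{\beta^{i-1}}q>V_j\ \ (i_j+L+2\le i\le i_{j+1}).\tag{7}$$

*The right-hand side.* Apply Lemma 3 to $\theta_j$ and $\gamma=V_j/g_m-w_j/W$, obtaining integers $d_j$ and $h_j$. Since $1\le d_j\le R^{10}<p^L/q$, we have $0<d_jU_j<V_j$. The positive number $\eta_j=V_j-d_jU_j$ satisfies

$$\frac{\eta_j}{g_m}=h_j+\frac{w_j}W+\epsilon_j,\qquad 0\le\epsilon_j\le\frac1R.\tag{8}$$

Let $H_j=\eta_1+\dots+\eta_j$, with $H_0=0$. Then

$$H_{j-1}<U_j/q\quad\text{and}\quad H_j<V_j\qquad(1\le j\le N).\tag{9}$$

Indeed, the first inequality holds for $j=1$. It implies the second because $H_j=H_{j-1}+V_j-d_jU_j$. By (7), the second implies the first for $j+1$.

Set $b_1=0$, and $b_i=0$ for $i\notin I$. For the other $i\in I$, let

$$b_i-b_{i^-}=\begin{cases}d_jU_j&\text{if }i=i_j+L+1\text{ with }1\le j\le N,\\ g_mT/W&\text{if }i=m,\\ 0&\text{otherwise.}\end{cases}$$

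*The inequalities.* Write $z_j=\nu_{i_j+L+1}$ for $1\le j\le N$. We form a list of affine functions of $\sigma$. It begins with $\sigma_1$. Then, for $j=1,\dots,N$ in turn, it contains *group $j$*, which consists of

$$\nu_{i_j+L}+d_jz_j-d_j,\qquad\text{followed by}\qquad \nu_i\ \ (i=i_j+L+2,\dots,i_{j+1}).$$

It ends with

$$\phi=W\Big(\nu_m+\sum_jh_jz_j\Big)+\sum_jw_jz_j-T.$$

The list satisfies condition (b) of Lemma 2. The variables $\sigma_{i_j+L}$ and $\sigma_{i_j+L+1}$ first occur in the first function of group $j$, with coefficients $1/U_j-d_j/V_j>0$ and $d_j/V_j>0$. Each other variable first occurs in $\sigma_1$, in a function $\nu_i$, or in $\phi$, with coefficient $1$, $1/g_i$, or $W/g_m$, respectively.

To verify condition (a), let $\sigma\in\Sigma$. We go through the list and show that each function is nonnegative if all earlier ones vanish. This is clear for $\sigma_1$. We also show by induction that, if all functions before group $j$ vanish, then

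$$z_1,\dots,z_{j-1}\in\{0,1\}\quad\text{and}\quad\sigma_{i_j}=\sum_{l<j}\eta_lz_l.\tag{10}$$

For $j=1$ this says that $\sigma_1=0$.

Assume (10). By (9), $\sigma_{i_j}<U_j/q$, so Lemma 1 applies to the rows $i_j$, $i_j+L$, and $i_j+L+1$. It shows that the first function of group $j$ is nonnegative. If that function vanishes, then $z_j\in\{0,1\}$ and

$$\sigma_{i_j+L+1}=\sum_{l\le j}\eta_lz_l\le H_j<V_j.$$

For each later index $i$ of the group, $\sigma_i=\sigma_{i-1}+g_i\nu_i$ with $g_i>V_j$. As long as $\sigma_{i-1}<V_j$, nonnegativity of $\sigma_i$ forces $\nu_i\ge0$, and $\nu_i=0$ leaves the slack unchanged. This proves the assertion for group $j$, and (10) for $j+1$.

Suppose now that all functions before $\phi$ vanish. Then $\sigma_e=\sum_j\eta_jz_j$, and (3) and (8) give

$$\frac{W\sigma_m}{g_m}=\phi+W\sum_j\epsilon_jz_j,\qquad 0\le W\sum_j\epsilon_jz_j\le\frac{WN}R<1.\tag{11}$$

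Since $\phi$ is an integer and $\sigma_m\ge0$, we conclude that $\phi\ge0$. Thus condition (a) holds.

*The face.* If the whole list vanishes, then $\sum_jw_jz_j\equiv T\pmod W$. Both sides lie in $[0,W)$, so they are equal.

Conversely, let $z\in\{0,1\}^N$ satisfy $\sum_jw_jz_j=T$. Take $\sigma_1=0$, $\nu_{i_j+L}=d_j(1-z_j)$, $\nu_{i_j+L+1}=z_j$, $\nu_m=-\sum_jh_jz_j$, and all other $\nu_i=0$. By Lemma 1 and (11), the vector $\sigma$ determined by (3) is nonnegative. It is therefore a common zero of the list in $\Sigma$.

Let $f$ be the function given by Lemma 2. Let $c_i>0$ be the coefficient of $\sigma_i$ in $f$, and put $\varepsilon=1/\sum_{i\in I}c_i$. In the original variables,

$$\varepsilon f=x+\alpha-\sum_i\delta_i(\tau_i-y_i)$$

for some rational $\alpha$, where $\delta_i=\varepsilon c_i\beta^i$ for $i\in I$ and $\delta_i=0$ otherwise. So (2) is valid and $\sum_i\delta_i/\beta^i=1$. Any valid inequality (2) has $\alpha\ge0$, because $(0,\tau)\in S$. Hence $(\alpha,\delta)\in\Omega$.

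The face defined by (2) is the convex hull of the points of $S$ with $f=0$. By Proposition 1, the linear map $\pi(x,y)=(z_1,\dots,z_N)$ sends it onto $Q$, which proves (a). If $Q=\emptyset$, then $f\ge1$ on $S$, so $(\alpha-\varepsilon,\delta)\in\Omega$. If $Q\neq\emptyset$, then (2) is tight at a point of $S$, so $\alpha$ cannot be decreased. This proves (b). □

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set has the polyhedron as an affine image. We write $\operatorname{xc}$ for the least number of inequalities in such a system. This number does not increase when we pass to a face or to an affine image.

For every mixing set (1),

$$|\operatorname{xc}(P)-\operatorname{xc}(\Omega)|\le1.\tag{12}$$

This follows from Martin's duality argument [12]. The slack of (2) is affine in $(x,y)$ and in $(\alpha,\delta)$ separately. A point belongs to one of $P$ and $\Omega$ iff the minimum of this slack over the other is nonnegative. Dualizing that minimization over a formulation with $r$ inequalities gives equations, $r$ sign constraints, and one further inequality.

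**Theorem 2** *Fix a noninteger rational $\beta>1$.*

*(a) With $b$ part of the input, linear optimization over $S$ is NP-hard, and deciding membership in $\Omega$ is coNP-hard.*

*(b) For infinitely many $m$ there is a $b\in\mathbb Q^m$ such that $\operatorname{xc}(P)$ and $\operatorname{xc}(\Omega)$ are both at least $2^{m^{0.29}}$.*

**Proof** Part (a) follows from Theorem 1(b) and the NP-hardness of subset sum, since one optimization over $S$ decides whether an inequality is valid.

For (b) we use a theorem of Göös, Jain, and Watson [7, Theorem 1 and the remark after it]. There are a constant $c>0$ and graphs of bounded degree, with arbitrarily large numbers $h$ of nodes, whose stable set polytopes have $\operatorname{xc}\ge2^{ch/\log h}$.

We encode such a graph in base 4, as in [14]. Introduce a binary variable for each node and for each edge. If the $l$-th edge has ends $u$ and $v$, multiply the equation $z_u+z_v+z_{uv}=1$ by $4^l$, and add all these equations. There are no carries, so the resulting subset-sum equation is equivalent to the system. Its polytope $Q$ projects onto the stable set polytope.

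Here $N=O(h)$ and $\log W=O(h)$. Theorem 1 gives an instance with $h\le m=O(h^{3.41})$ and $\operatorname{xc}(P)\ge2^{ch/\log h}$. Since $0.29\cdot3.41<1$, the result follows from (12). □

A recent preprint of Pelleriti and Pokutta [13, Main Theorem 4] gives bounded-degree graphs of every large order $h$ whose stable set polytopes need linear and semidefinite formulations of size $2^{ch}$. With these graphs, and with unused rows appended, (b) holds for all large $m$, and the bound for $P$ extends to semidefinite formulations.

Mahler [10] asked whether some $\xi>0$ has all fractional parts of $\xi(3/2)^i$ in $[0,\frac12)$. Our construction determines the complexity of the finite version in which the intervals are part of the input. For integer $\beta$ that version is polynomial by [4].

**Corollary 1** *Fix a noninteger rational $\beta>1$. Given closed intervals $J_1,\dots,J_m$ with rational endpoints, possibly single points, it is NP-complete to decide whether some real $\xi\ge0$ satisfies $\xi\beta^i\in J_i+\mathbb Z$ for all $i$.*

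**Proof** The conditions are closed and have period $q^m$. So, if there is a solution, the least one is smaller than $q^m$. It either equals 0 or places some $\xi\beta^i$ at an endpoint of $J_i$ modulo 1. It thus has polynomial size, and the problem is in NP.

In the construction of Theorem 1, put

$$\bar\sigma_1=0,\qquad\bar\sigma_{i_j+L}=H_{j-1}+d_jU_j,\qquad\bar\sigma_i=H_j\ \ (i_j+L<i\le i_{j+1}),\qquad\bar\sigma_m=g_mN/R.$$

Every common zero of the list in $\Sigma$ satisfies $\sigma\le\bar\sigma$. Conversely, let $\sigma\in\Sigma$ with $\sigma\le\bar\sigma$. Then $\sigma_1=0$. Suppose that all functions before group $j$ vanish, and write $\nu=\nu_{i_j+L}$. Since $H_{j-1}<U_j$, the bounds in rows $i_j+L$ and $i_j+L+1$ give

$$\nu\le d_j,\qquad U_j\nu+V_j(z_j-1)<U_j.$$

Lemma 1 gives $\nu\ge0$ and $\nu+d_jz_j\ge d_j$. These four inequalities leave only $(\nu,z_j)=(d_j,0)$ and $(0,1)$. The other functions of the group vanish because $g_i>H_j$. Finally, $\phi=0$ by (11).

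So $Q\ne\emptyset$ iff some point of $S$ has $\sigma_i\le\bar\sigma_i$ for all $i\in I$. Now substitute $\xi=x\beta^{-m-1}$, take $J_{m+1-i}=\beta^{-i}[b_i,\,b_i+\bar\sigma_i]$ for $i\in I$, and let the remaining intervals be $[0,1]$. □

## 5 Other Families of Capacities and Further Research

In this section we use Theorem 2 to classify two families of capacity sets, and then discuss what remains open.

Let $\mathcal C$ be a fixed set of positive rationals, and consider the mixing sets (1) with all capacities in $\mathcal C$, repetitions being allowed. We call $\mathcal C$ *easy* if optimization over these sets is polynomial and $\operatorname{xc}(P)$ and $\operatorname{xc}(\Omega)$ are $O(n^2)$. We call it *hard* if both conclusions of Theorem 2 hold for these sets, with $n$ in place of $m$. By [2, 3] and (12), a set that is totally ordered by divisibility is easy.

**Theorem 3** *(a) Suppose that $\mathcal C$ is closed under multiplication. Then $\mathcal C$ is easy if it is totally ordered by divisibility, and hard otherwise.*

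*(b) Suppose that $\mathcal C=\{C_1<C_2<\cdots\}$ and that $C_{i+k}=\beta C_i$ for all $i$, where $k\ge1$ and $\beta$ are fixed. Then $\mathcal C$ is easy if $\beta$ is an integer, and hard otherwise.*

**Proof** Multiplying $x$, $b$, and all capacities by one positive rational changes $P$ and $\Omega$ by invertible linear maps. So Theorem 2 also applies to scaled geometric progressions.

(a) Suppose that $u<v$ are elements of $\mathcal C$ and $\beta=v/u$ is not an integer. Then $\mathcal C$ contains $u^{m-i}v^i=u^m\beta^i$ for all $m$ and all $i\in M$. Hence it is hard.

(b) The set $\mathcal C$ contains every $C_1\beta^i$, so it is hard if $\beta$ is not an integer. Let $\beta$ be an integer, and let $C$ be a common multiple of $C_1,\dots,C_k$. Consider a row $x+By\ge b$ with $B=C_i\beta^l$ and $i\le k$, and put $h=C/C_i$. Replace it by the $h$ rows

$$x+hB\,y^{(s)}\ge b-sB,\qquad s=0,\dots,h-1.$$

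Hermite's identity gives

$$\sum_{s=0}^{h-1}\Big\lceil\frac{b-x-sB}{hB}\Big\rceil=\Big\lceil\frac{b-x}B\Big\rceil.$$

Hence, after all rows have been replaced, the equations $y=\sum_sy^{(s)}$ map the new mixing set onto the original one. The new set has $O(n)$ rows, and its capacities $hB=C\beta^l$ are divisible. So $\mathcal C$ is easy. □

**Example 2** The set $\{2^a3^c:a,c\ge0\}$ is hard. The sequence $2,3,4,6,8,12,\dots$, whose ratios alternate between $3/2$ and $4/3$, is easy although none of its ratios is an integer. A sequence whose ratios alternate between $2$ and $4/3$ is hard. □

Theorem 2 also carries over to the set $SC$ proposed in Section 4 of [16]. That set has a free variable $x$, integer variables $y_j$, and rows $x+\sum_{j\le i}C_jy_j\ge b_i$. For $C_j=\beta^{j-1}/q$, with $\beta=p/q$ noninteger, its slack vectors form the set $\Sigma$ of Proposition 1 with $I=M$. The inequality and the map in Theorem 1 are affine in the slacks, so the NP-hardness and the lower bound for the convex hull hold for this set too.

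Three questions seem worth pursuing. First, for fixed $\beta$, Theorem 3 of [16] describes $\Omega$ with $2^{O(m)}$ inequalities. We do not know the right exponent between $0.29$ and $1$. A stronger form of Proposition 2 would improve ours, but the construction spends at least $K$ rows on each item, so reaching $1$ seems to need another idea.

Second, our right-hand sides are chosen with high precision. We do not know the complexity of optimization when the numbers $b_i/\beta^i$ have bounded denominators.

Finally, Theorem 3(b) assumes periodicity. It would be interesting to classify all increasing sequences whose consecutive ratios come from a finite set of rationals. By the Chinese remainder theorem [1], Proposition 1 has an analogue whenever the exponent of each prime is monotone along the sequence, but our proof of Proposition 2 uses the fact that the ratio is constant.

## References

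[1] E. Bach and J. Shallit, *Algorithmic Number Theory, Volume 1: Efficient Algorithms*, MIT Press, 1996.

[2] M. Conforti, M. Di Summa, and L.A. Wolsey, "The Mixing Set with Divisible Capacities," in *Integer Programming and Combinatorial Optimization*, LNCS 5035, Springer, 2008, pp. 435-449.

[3] M. Conforti and G. Zambelli, "The Mixing Set with Divisible Capacities: A Simple Approach," *Operations Research Letters* 37, 379-383 (2009).

[4] M.A. Deppert, K. Jansen, and K.-M. Klein, "Fuzzy Simultaneous Congruences," in *Mathematical Foundations of Computer Science*, 2021; arXiv:2002.07746.

[5] H.G. Eggleston, "On Closest Packing by Equilateral Triangles," *Proceedings of the Cambridge Philosophical Society* 49, 26-30 (1953).

[6] F. Eisenbrand and T. Rothvoß, "New Hardness Results for Diophantine Approximation," in *APPROX-RANDOM*, LNCS 5687, Springer, 2009, pp. 98-110.

[7] M. Göös, R. Jain, and T. Watson, "Extension Complexity of Independent Set Polytopes," *SIAM Journal on Computing* 47, 241-269 (2018); arXiv:1604.07062.

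[8] O. Günlük and Y. Pochet, "Mixing Mixed-Integer Inequalities," *Mathematical Programming* 90, 429-457 (2001).

[9] F. Ledrappier, "Un champ markovien peut être d'entropie nulle et mélangeant," *Comptes Rendus de l'Académie des Sciences de Paris, Série A* 287, 561-563 (1978).

[10] K. Mahler, "An Unsolved Problem on the Powers of 3/2," *Journal of the Australian Mathematical Society* 8, 313-321 (1968).

[11] H. Marchand and L.A. Wolsey, "Aggregation and Mixed Integer Rounding to Solve MIPs," *Operations Research* 49, 363-371 (2001).

[12] R.K. Martin, "Using Separation Algorithms to Generate Mixed Integer Model Reformulations," *Operations Research Letters* 10, 119-128 (1991).

[13] N. Pelleriti and S. Pokutta, "Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence," arXiv:2612.35578 (2026).

[14] S. Pokutta and M. Van Vyve, "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Research Letters* 41, 347-350 (2013).

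[15] C.L. Stewart, "On the Representation of an Integer in Two Different Bases," *Journal für die reine und angewandte Mathematik* 319, 63-72 (1980).

[16] M. Zhao and I.R. de Farias Jr., "The Polar of a Simple Mixed-Integer Set," manuscript, State University of New York at Buffalo (2005).

[17] M. Zhao and I.R. de Farias Jr., "The Mixing-MIR Set with Divisible Capacities," *Mathematical Programming* 115, 73-103 (2008).
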